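\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}
\newtheorem*{remark}{Remark}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\X{\mathcal X}
\def\LL{\mathcal L}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Crowding of $\beta$-ensembles in rough sets]{Crowding of $\beta$-ensembles in rough sets:\\ a fractal Jancovici--Lebowitz--Manificat law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$\beta$-ensemble, Coulomb gas, moderate deviations, Minkowski dimension, finite perimeter.}

\begin{document}

\begin{abstract}
Consider a $\beta$-ensemble on the line ($d=1$) or the plane ($d=2$), with any $\beta>0$ and a confining $C^{1,1}$ potential. Let $U$ be a set of fixed shape whose size is $R$ interparticle distances. We assume that its boundary lies in the bulk and that it satisfies a one-sided thickness condition. If the exterior Minkowski dimension of the boundary is $D$ and $D<\alpha<d$, we prove that an excess of $R^\alpha$ points in $U$ has probability $\exp(-R^{\varphi+o(1)})$, where
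\[
\varphi=\alpha+\frac{d(\alpha-D)}{d-D}.
\]
If $U$ has uniformly positive lower density and its exterior tubes have volume of exact order $r^{d-D}$, $0<D<d$, then minus the logarithm of the probability is asymptotic to a constrained electrostatic energy, for every excess $k$ with $R^D\ll k\ll R^d$. For a fixed planar set of uniformly positive lower density and a $C^2$ potential, this energy obeys the cubic law of Jancovici, Lebowitz and Manificat if and only if the set has finite perimeter, and we find the constant.
\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Large fluctuations of the charge}
A Coulomb gas resists any change in the charge of a large region. Jancovici, Lebowitz and Manificat \cite{JLM} made this quantitative for a disc whose radius is $R$ interparticle distances. They predicted that, at every temperature, a discrepancy of size $R^\alpha$ has probability $\exp(-R^{\varphi+o(1)})$, where
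\[
\varphi=2\alpha-1\quad(\tfrac12<\alpha\le1),\qquad
\varphi=3\alpha-2\quad(1\le\alpha\le2),\qquad
\varphi=2\alpha\quad(\alpha\ge2).
\]
The middle branch, or cubic law, joins the Gaussian fluctuations to the macroscopic large deviations. Heuristically, the gas empties a moat of width $\ell$ around the disc and moves its content to the boundary. The moat holds about $R\ell$ points, and each of them costs about $\ell^2$.

Adhikari and Majumder \cite{AM} studied the macroscopic large deviations of the number of points of a $\beta$-ensemble in a general set $U$. On the line they assume that $\partial U$ is polar. In the plane they assume that $\partial U$ is rectifiable, in order to have a linear bound on the area of its tubular neighbourhoods. Their work raises the question of what the geometry of $\partial U$ does to the probability of crowding. We show that, below the macroscopic scale, the tube volumes determine the exponent. The linear tube estimate produces $3\alpha-2$, and rougher boundaries produce a one-parameter family of different laws. The same happens on the line, even for countable boundaries.

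\subsection{The finite $\beta$-ensembles}
Let $\F$ be $\R$ or $\C$, let $d\in\{1,2\}$ be its real dimension, and let $m$ be Lebesgue measure on $\F$. For $\beta>0$ and large $n$, the points $\lambda_1,\dots,\lambda_n$ have the law
\[
\P(d\lambda)=\frac1{Z_n}\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-n\sum_iV(\lambda_i)}\prod_idm(\lambda_i).
\]
We write $\X(E)$ for the number of points in $E$. For a probability measure $\mu$ on $\F$ put
\[
I_\beta(\mu)=\int V\,d\mu+\frac\beta2\iint\log\frac1{|x-y|}\,d\mu(x)d\mu(y)-c_\beta,
\]
with $I_\beta(\mu)=\infty$ if $\int V\,d\mu=\infty$. The constant $c_\beta$ makes the minimum equal to $0$. The minimizer is the equilibrium measure $\mu_V$. For $E\subset\F$ let $E_r=\{x\in\F:\dist(x,E)<r\}$. Boundaries are taken in $\F$, and $B(x,r)$ is the open disc in $\C$.

\begin{assumption}\label{ass:V}
The potential $V$ belongs to $C^{1,1}_{\rm loc}(\F)$, and $\liminf_{|x|\to\infty}V(x)/\log|x|>\beta$. We fix a compact set $W\subset\F$ in the \emph{bulk}. This means that $\mu_V\ge\rho_0m$ on a neighbourhood of $W$, for some $\rho_0>0$.
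\end{assumption}

\begin{assumption}\label{ass:U}
The shape $\Omega\subset\F$ is closed, $\partial\Omega\ne\emptyset$, and $\Omega$ or its complement is bounded. There are $\theta,\kappa>0$ for which one of the following holds.
\begin{enumerate}
\item[(a)] $m(\Omega\cap B(x,r))\ge\theta r^d$ for all $x\in\Omega$ and $r\le1$. We then call $\Omega$ \emph{thick}.
\item[(b)] $\F=\C$, the set $\Omega$ has finitely many components, and $m(\Omega\cap B(x,r))\ge\theta r^\kappa$ for all $x\in\Omega$ and $r\le1$.
\end{enumerate}
We count the points in $U=x_0+\varrho\,\Omega$, where $0<\varrho\le1$ and $\partial U\subset W$.
\end{assumption}

Condition (a) covers closed Lipschitz domains, closed quasidiscs and many Cantor sets of positive measure. Condition (b) also allows outward cusps of any finite order. The size of $U$ in microscopic units is
\[
R=\varrho\,n^{1/d}.
\]
The constants $c,C>0$, and those implied by $\asymp$, depend only on $V,\beta,W,\Omega$. Thus $x_0$ and $\varrho$ may vary with $n$. One may keep $U$ fixed, as in \cite{AM}, or let $R$ grow arbitrarily slowly.

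We say that $\Omega$ has \emph{exterior dimension} $D$ if $m(\Omega_r\setminus\Omega)=r^{d-D+o(1)}$ as $r\to0$. The dimension is \emph{exact} if $m(\Omega_r\setminus\Omega)\asymp r^{d-D}$ for $r\le1$. Define the crowding probability and the constrained energy by
\[
\Pi(k)=\P\big(\X(U)\ge n\mu_V(U)+k\big),\qquad
\gamma(t)=\inf\{I_\beta(\mu):\mu(U)\ge\mu_V(U)+t\}.
\]
Unlike in \cite{AM}, the mass of $\mu$ near $\partial U$ is not restricted. The function $\gamma$ is convex and nondecreasing.

\begin{theorem}[The fractal law]\label{thm:fractal}
Let Assumptions \ref{ass:V} and \ref{ass:U} hold, and let $R\to\infty$.
\begin{enumerate}
\item[(i)] If $\Omega$ has exterior dimension $D$ and $D<\alpha<d$, then
\[
\Pi(R^\alpha)=\exp\big(-R^{\varphi+o(1)}\big),\qquad \varphi=\alpha+\frac{d(\alpha-D)}{d-D}.
\]
\item[(ii)] Suppose that $\Omega$ is thick and has exact exterior dimension $D\in(0,d)$. If $k/R^D\to\infty$ and $k/R^d\to0$, then
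\[
-\log\Pi(k)=(1+o(1))\,n^2\gamma(k/n)\asymp k\Big(\frac k{R^D}\Big)^{d/(d-D)}.
\]
\end{enumerate}
\end{theorem}

This follows from a non-asymptotic statement, in which no dimension has to exist. Write $d_U(x)=\dist(x,U)$ and define the \emph{tube function}
\begin{equation}\label{eq:T}
T(r)=m(U_r\setminus U)\quad(\F=\C),\qquad
T(r)=\int_{U_\varrho\setminus U}\frac{r}{r+d_U}\,dm\quad(\F=\R).
\end{equation}
Put $\LL(\sigma)=\log\sigma$ if $\Omega$ is thick and either $\F=\C$, or $\F=\R$ and $\Omega$ has exact exterior dimension in $(0,1)$. In all other cases put $\LL(\sigma)=\log R$.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{ass:V} and \ref{ass:U} there are $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] For $0<\ell\le c\varrho$,
\[
\gamma(cT(\ell))\le C\ell^dT(\ell)\qquad\text{and}\qquad\gamma(CT(\ell))\ge c\,\ell^dT(\ell).
\]
\item[(ii)] Suppose that $\sigma=n\ell^d\ge C$ and $\eps:=C\LL(\sigma)^2/\sigma\le\frac12$. Then, for $CT(\ell)\le t\le c\varrho^d$,
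\[
\gamma\big((1-\eps)t\big)\le-\frac1{n^2}\log\Pi(nt)\le\gamma\big((1+\eps)t\big).
\]
\end{enumerate}
\end{theorem}

The third theorem identifies the thick planar sets that obey the cubic law. Perimeter is meant in the sense of De Giorgi, and $\partial^*U$ is the reduced boundary.

\begin{theorem}\label{thm:perimeter}
Let $\F=\C$, let Assumptions \ref{ass:V} and \ref{ass:U} hold, and let $U=\Omega$ be fixed and thick. Suppose that $V$ is $C^2$ near $\partial U$, and put $\rho=\Delta V/(2\pi\beta)$. Let $\mathcal P=\int_{\partial^*U}\sqrt\rho\,d\mathcal H^1$ if $U$ has finite perimeter, and $\mathcal P=\infty$ otherwise. Then
\[
\lim_{t\downarrow0}\frac{\gamma(t)}{t^3}=\frac{\pi\beta}{3\mathcal P^2}.
\]
In particular, the limit is positive if and only if $U$ has finite perimeter. In that case
\[
-\log\Pi(k)=(1+o(1))\frac{\pi\beta}{3\mathcal P^2}\,\frac{k^3}{n}\qquad\text{for }\sqrt n\ll k\ll n.
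\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item In Theorem \ref{thm:fractal}(ii) the cost grows like $k^p$, where $p=(2d-D)/(d-D)$. For the von Koch snowflake, $p=\log(81/4)/\log(9/4)\approx3.71$.

\item For $q>0$, the set $\Omega=\{0\}\cup\bigcup_{j\ge1}[(2j)^{-q},(2j-1)^{-q}]$ is thick and has exact exterior dimension $1/(1+q)$. It gives $p=2+1/q$. So every exponent $p>2$ occurs on the line among sets with polar boundary. The planar set $\Omega\times[0,1]$ gives $p=3+2/q$.

\item A deficit of points in $U$ is an excess in the complement. It is covered whenever $m(\partial\Omega)=0$ and the closure of $\F\setminus\Omega$ satisfies Assumption \ref{ass:U}.

\item The threshold $R^D$ in Theorem \ref{thm:fractal}(ii) cannot be lowered in general. Take the Ginibre ensemble and a fixed compact $U$ in the open unit disc. Then $\X(U)$ is a sum of independent Bernoulli variables \cite{HKPV}, with mean $n\mu_V(U)+o(1)$. The Gaussian decay of the kernel bounds its variance by
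\[
C\int_{\C\setminus U}ne^{-nd_U^2}dm+o(1)\le CR^D.
\]
For $R^{D/2}\ll k\ll R^D$, Bernstein's inequality gives $-\log\Pi(k)\ge ck^2/R^D$. This is much larger than $k(k/R^D)^{2/(2-D)}$.

\item We do not treat the range $\alpha\le D$ for general $\beta$, the range $\alpha>d$, or boundaries that reach the edge of the support of $\mu_V$.
\end{enumerate}
\end{remark}

The probabilistic input is a local law for the gas with the discontinuous potential $V-\beta\tau\one_U$. For $\tau\ge0$, let $\P_\tau$ be the law with density proportional to $e^{\beta n\tau\X(U)}$ with respect to $\P$, and let $\E_\tau$ be its expectation. Let $\mu_\tau$ minimize $I_\beta(\mu)-\beta\tau\mu(U)$, and put
\[
h(z)=\sum_j\log|z-\lambda_j|-n\int\log|z-x|\,d\mu_\tau(x),\qquad z\in\C.
\]
Area measure on $\C$ is denoted by $dA$.

\begin{proposition}\label{prop}
Under Assumptions \ref{ass:V} and \ref{ass:U} there are constants $a,r_*\in(0,1)$ and $C$ for which the following holds. Let $y\in\partial U$, $0\le\ell\le r\le r_*\varrho$, $\tau=\ell^d$ and $nr^d\ge2$. Put $H=\log(nr^d)$ if $\Omega$ is thick or $\tau=0$, and $H=\log R$ otherwise. Let $\omega(z)=(1+|z-y|^2/r^2)^{1/2}$.
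\begin{enumerate}
\item[(i)] There is a real random variable $M$ with
\[
\E_\tau\int_\C|h-M|\,\omega^{-3}\,dA\le Cr^2H.
\]
\item[(ii)] For Borel sets $E\subset\F\cap B(y,r)$ we have $\E_\tau\X(E)\le e^{CH}n\,m(E)$. If also $E\subset U_{a\ell}\setminus U$, then
\[
\E_\tau\X(E)\le e^{CH-\beta n\tau/2}\,n\,m(E).
\]
\end{enumerate}
\end{proposition}

For thick sets the error depends only on $nr^d$, the number of points at the scale under consideration. This is why we can reach the threshold $R^D$ without a logarithmic loss.

\subsection{Related work and motivation}
The macroscopic regime for general sets is the subject of \cite{AM}. It proves a large deviation principle on the line, and a lower bound and a conditional upper bound in the plane. Macroscopic hole probabilities for general $\beta$ are treated in \cite{Ch}.

For $\beta=2$ and centred discs, rotation invariance reduces the count to explicit independent variables, and very precise results are known \cite{JLM,Sh,La,FL}. The three exponents of \cite{JLM} have also been established for the zeros of the Gaussian entire function \cite{NSV} and for the hierarchical Coulomb gas \cite{NY}. For the planar gas at general $\beta$ there are local laws and discrepancy bounds \cite{AS}, hyperuniformity \cite{Le} and overcrowding estimates \cite{Th}. Deviations of linear statistics of finite Dirichlet energy are studied in \cite{Be}. On the line, see \cite{MNSV,HV,BMP} for counts in an interval or a half-line.

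For rough sets below the macroscopic scale, the closest results that we know concern the variance of determinantal processes. Lin \cite{Lin} relates its growth to the Minkowski dimension of the boundary. Marzo, Molag and Ortega-Cerd\`a \cite{MMO} compute it for random normal matrices and sets of finite perimeter, and the weighted perimeter $\mathcal P$ already appears there. The role of the Minkowski dimension is analogous to its role in the Weyl--Berry problem \cite{BC,Lap}.

Several ideas in the proofs come from elsewhere. The exchange of a particle with an integration variable in a weighted Lagrange polynomial is due to Ameur \cite{Am1,Am2}. Bounding a potential from below through the derivative of a polynomial at its zeros is classical in discrepancy theory \cite{AB}. We localize both steps with a barrier built from the tilted equilibrium measure, and this needs no regularity of $\partial U$ or of the free boundary. The lower bound on the Dirichlet functional in the proof of Theorem \ref{thm:perimeter} is the Modica--Mortola argument \cite{Mo}. Lemma \ref{lem:content} is a variant of known results on outer Minkowski content \cite{ACV}.

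Section \ref{sec:pre} contains the deterministic preliminaries. Theorems \ref{thm:fractal} and \ref{thm:general} are deduced from Proposition \ref{prop} in Section \ref{sec:main}. Theorem \ref{thm:perimeter} is proved in Section \ref{sec:per}, and Proposition \ref{prop} in Section \ref{sec:prop}.

\section{Preliminaries and basic results}\label{sec:pre}

Fix $r_0\in(0,1)$ such that $\mu_V\ge\rho_0m$ on $W_{4r_0}$. In case (b) we also require that every component of $\Omega$ has diameter larger than $2r_0$. The constant $r_*\le r_0$ is chosen in Section \ref{sec:prop}, and may be taken as small as we please. ``Quasi-everywhere'' (q.e.) means outside a polar set.

\subsection{Tube estimates}
Let $T_\Omega$ be the function \eqref{eq:T} for $U=\Omega$ and $\varrho=1$. Then $T(\varrho r)=\varrho^dT_\Omega(r)$. The function $T$ is positive and nondecreasing, $T(0+)=0$, and $m(U_r\setminus U)\le2T(r)$ for $r\le\varrho$.

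\begin{lemma}\label{lem:tube}
We have $T(sr)\le s^dT(r)$ for $s\ge1$. In particular, $T(r)\ge cr^d$ for $r\le\varrho$. If $\Omega$ has exterior dimension $D<d$, then $T_\Omega(r)=r^{d-D+o(1)}$. If the dimension is exact and $0<D<d$, then $T_\Omega(r)\asymp r^{d-D}$ for $r\le1$.
\end{lemma}

\begin{proof}
On the line the first claim is clear. In the plane it is Kneser's inequality \cite{Kn}, whose proof we recall. Let $x'$ be a nearest point of $U$ to $x$. Then $\langle x'-y',x-y\rangle\ge0$. So the map $x\mapsto x'+(x-x')/s$, which sends $U_{sr}\setminus U$ into $U_r\setminus U$, has an $s$-Lipschitz inverse.

The claims about dimension are trivial in the plane. On the line they follow from
\[
T_\Omega(r)=\frac r{r+1}m(\Omega_1\setminus\Omega)+\int_0^1\frac{r\,m(\Omega_s\setminus\Omega)}{(r+s)^2}\,ds.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cutoff}
Fix $a\in(0,1)$ and a small $r_*$. For $0<\ell\le r_*\varrho$ there is a smooth function $\chi$ on $\C$, constant outside a compact set, with $\one_U\le\chi\le\one_{U_{a\ell}}$ on $\F$, whose Laplacian is a finite sum $\Delta\chi=\sum_ig_i$ such that
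\[
\int g_i\,dA=0,\qquad|g_i|\le Cr_i^{-2}\one_{B(y_i,Cr_i)},\qquad y_i\in\partial U,\qquad\ell\le r_i\le r_*\varrho,
\]
and
\begin{equation}\label{eq:count}
\#\{i:r_i\ge r\}\le CT(r)/r^d\qquad(\ell\le r\le r_*\varrho).
\end{equation}
If $\F=\C$, all the $r_i$ are equal to $\ell$.
\end{lemma}

\begin{proof}
By scaling we may take $\varrho=1$.

\emph{Case $\F=\C$.} Let $\chi$ be the indicator of $U_{a\ell/2}$, mollified at radius $a\ell/4$. Take a smooth partition of unity $(\phi_i)$ attached to a grid of mesh comparable to $\ell$, with supports of diameter less than $a\ell/8$. Put $g_i=\operatorname{div}(\phi_i\nabla\chi)$. If $g_i\neq0$, the support of $\phi_i$ lies in $U_\ell\setminus U$. So there are at most $CT(\ell)/\ell^2$ nonzero terms.

\emph{Case $\F=\R$.} Take a Whitney partition of unity $(\phi_i)$ on $\R\setminus U$. Thus $\phi_i$ is supported in an interval $J_i$ on which $d_U\asymp|J_i|$, the intervals have bounded overlap, and $|\phi_i''|\le C|J_i|^{-2}$. On $\R$ put
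\[
\chi=1-\sum_{|J_i|>c\ell}\phi_i,
\]
with $c$ so small that $\chi=0$ outside $U_{a\ell}$. Fix a smooth compactly supported $\psi$ with $\psi(0)=1$. If $c\ell<|J_i|\le r_*$, extend $\phi_i$ to $\C$ as $\phi_i(\Re z)\psi(\Im z/|J_i|)$. Let $g_i$ be minus its Laplacian, and let $r_i=\max(|J_i|,\ell)$.

The terms with $|J_i|>r_*$ add up to a fixed smooth function. Since $U$ or its complement is bounded, this function is a constant plus a function of compact support. Extend the latter with the factor $\psi(\Im z)$. This gives one more term $g_i$, with $r_i=r_*$.

Finally, each of the former intervals with $r_i\ge r$ contributes at least $cr$ to $T(r)$. Together with $T(r)\ge cr$, this gives \eqref{eq:count}.
\end{proof}

\subsection{Weighted equilibrium measure}
For the rest of this section, $\tau=\ell^d$ with $0\le\ell\le r_0\varrho$. Put $Q=V/\beta$ and $Q_\tau=Q-\tau\one_U$. Since $U$ is closed, $Q_\tau$ is lower semicontinuous. Its weighted equilibrium measure is $\mu_\tau$, and $\mu_0=\mu_V$. Let $p_\mu(z)=-\int\log|z-x|\,d\mu(x)$.

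\begin{result}[{\cite[Theorems I.1.3, II.3.2, II.3.5]{ST}}]\label{res:ST}
\leavevmode
\begin{enumerate}
\item The measure $\mu_\tau$ is unique, and has finite energy and compact support $S_\tau$. There is a constant $F_\tau$ such that $\Phi_\tau=F_\tau-p_{\mu_\tau}$ satisfies $\Phi_\tau\le Q_\tau$ q.e.\ on $\F$ and $\Phi_\tau\ge Q_\tau$ on $S_\tau$.
\item Let $\mu,\nu$ be compactly supported probability measures, with $\mu$ of finite energy. If $p_\mu\le p_\nu+{\rm const}$ holds $\mu$-a.e., then it holds everywhere.
\item If $p_\mu$ is finite and continuous as a function on the support of $\mu$, then it is continuous on $\C$.
\end{enumerate}
\end{result}

We also use the maximum principle for subharmonic functions that are bounded above, in the form that ignores a polar subset of the boundary \cite[Theorem 3.6.9]{Ra}.

By part (1), we have $\Phi_\tau\le Q\le\Phi_0$ $\mu_0$-a.e., and $\Phi_0-\tau\le Q_\tau\le\Phi_\tau$ $\mu_\tau$-a.e. Part (2) therefore shows that $v=\Phi_0-\Phi_\tau$ satisfies
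\begin{equation}\label{eq:v}
0\le v\le\tau,\qquad-\Delta v=2\pi(\mu_\tau-\mu_0),\qquad v=\tau\ \text{ q.e.\ on }U\cap S_0.
\end{equation}
By the growth of $Q$, there is a fixed compact set $K\subset\F$, containing $W_{4r_0}$, such that
\begin{equation}\label{eq:far}
\Phi_\tau(z)\le\Phi_0(z)<Q(x)-1\le Q_\tau(x)\qquad(x\in\F\setminus K,\ |z-x|\le1).
\end{equation}
In particular $S_\tau\subset K$. Let $A_x$ be the first-order Taylor polynomial of $Q$ at $x$. If $\F=\R$, we regard it as a function of $\Re z$.

\begin{lemma}\label{lem:affine}
Let $x\in K$. Let $u\le\Phi_0+1$ be subharmonic on $\C$, with $u\le Q$ q.e.\ on $\F\cap B(x,2r_0)$. Then
\[
u(z)\le A_x(z)+C|z-x|^d\qquad(|z-x|<r_0).
\]
Consequently $\Phi_0\le Q$ on $\F$, $\mu_0\le Cm$, and $v=0$ on $S_\tau\setminus U$.
\end{lemma}

\begin{proof}
We have $|Q-A_x|\le C|z-x|^2$ on $\F\cap B(x,2r_0)$. In the plane, the sub-mean value property gives $u\le Q$ everywhere on this disc, and the bound follows. On the line, $u-A_x-C\,\Re\big((z-x)^2\big)$ is subharmonic and bounded above on the disc, and nonpositive q.e.\ on its diameter. Comparison with harmonic measure in the two half-discs bounds it by $C|\Im z|$ on $B(x,r_0)\setminus\R$. The sub-mean value property extends this to $B(x,r_0)$.

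Now take $u=\Phi_0$. The case $z=x$ and \eqref{eq:far} give $\Phi_0\le Q$. For $x\in S_0$ we have $\Phi_0(x)=A_x(x)$, so Jensen's formula gives $\mu_0(B(x,r))\le Cr^d$ for $r<r_0/2$. Hence $\mu_0\le Cm$. On $S_\tau\setminus U$ we have $\Phi_\tau\ge Q\ge\Phi_0$, so $v=0$ there.
\end{proof}

\subsection{Connection with the obstacle problem}
The function $v$ solves an obstacle problem with obstacle $\tau\one_U$. The next lemma shows that it cannot fall from $\tau$ to $0$ in a distance much smaller than $\ell$.

\begin{lemma}\label{lem:holder}
There is a constant $\eta\in(0,1)$ such that, if $\tau>0$, $x\in U$ and $\dist(x,\partial U)\le2r_0$, then
\[
\tau-v(z)\le C\tau\,(|z-x|/\ell)^\eta\qquad(z\in\C).
\]
\end{lemma}

\begin{proof}
Let $r\le\ell/2$ and $E=U\cap\overline{B(x,r)}$, so that $E\subset S_0$. The set $E$ carries a probability measure $\nu$ with $\nu(B(z,s))\le Cs/r$ for all $z$ and $s$. In case (a), take normalized Lebesgue measure on $E$. In case (b), each circle $|z-x|=s<r$ meets $U$. Choose a point of $U$ on it measurably, and push forward the measure $ds/r$.

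Let $g$ be the Green function of $B(x,2r)$, and write $G_\nu=\int g(\cdot,w)\,d\nu(w)$. Then $G_\nu\le C$ on $B(x,2r)$, and $G_\nu\ge c$ on $B(x,r)$. Similarly $0\le G_{\mu_0}\le Cr^d$, by Lemma \ref{lem:affine}. Put $N(r)=\sup_{B(x,r)}(\tau-v)$.

By \eqref{eq:v}, the function $u=\tau-v-G_{\mu_0}$ is subharmonic on $B(x,2r)$. It is at most $N(2r)$ there, and it is nonpositive q.e.\ on $E$. The maximum principle gives $u\le N(2r)(1-G_\nu/\sup G_\nu)$ off $E$. So $u\le(1-c)N(2r)$ q.e.\ on $B(x,r)$, and hence everywhere on $B(x,r)$. Thus
\[
N(r)\le(1-c)N(2r)+Cr^d.
\]
Iterate this, starting from $N(\ell)\le\tau=\ell^d$.
\end{proof}

We now fix the constant $a\in(0,1)$ so that
\begin{equation}\label{eq:moat}
v(z)\ge\tau/2\qquad\text{whenever }\dist(z,\partial U)\le2a\ell.
\end{equation}
By Lemma \ref{lem:affine}, the support $S_\tau$ does not meet the moat $U_{2a\ell}\setminus U$.

Define an affine function $L_x$ by $L_x=A_x-\tau\one_U(x)$ for $x\in K$, and by $L_x\equiv Q_\tau(x)$ for $x\in\F\setminus K$. In both cases $L_x(x)=Q_\tau(x)$.

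\begin{lemma}\label{lem:majorant}
For all $x\in\F$ and $|z-x|<r_0$,
\[
\Phi_\tau(z)\le L_x(z)+C|z-x|^d+C\tau\min(1,|z-x|/\ell)^\eta,
\]
where the last term is absent if $\tau=0$. Moreover $\Phi_\tau=Q_\tau$ on $S_\tau$, $v=\tau$ on $U\cap S_0$, and $\Phi_\tau$ and $v$ are continuous on $\C$.
\end{lemma}

\begin{proof}
For $x\notin K$ use \eqref{eq:far}. Let $x\in K$. If $x\notin U$ or $\tau=0$, use $\Phi_\tau\le\Phi_0$ and Lemma \ref{lem:affine}. If $x\in U$ and $\dist(x,\partial U)\le2r_0$, write $\Phi_\tau=\Phi_0-\tau+(\tau-v)$ and use Lemmas \ref{lem:affine} and \ref{lem:holder}. For the remaining $x\in U$, apply Lemma \ref{lem:affine} to $\Phi_\tau+\tau$.

Taking $z=x$ gives $\Phi_\tau\le Q_\tau$ on all of $\F$, and the two equalities follow. Because of the moat, $Q_\tau$ is continuous on $S_\tau$. Result \ref{res:ST}(3) gives the continuity of $\Phi_\tau$ and $\Phi_0$.
\end{proof}

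Define
\[
t_\tau=\mu_\tau(U)-\mu_0(U),\qquad
\Lambda(\tau)=\max_\mu\Big\{\tau\big(\mu(U)-\mu_0(U)\big)-\frac{I_\beta(\mu)}\beta\Big\},
\]
and
\[
\mathcal D(f)=\frac1{4\pi}\int_\C|\nabla f|^2dA+\int(f-\tau\one_U)\,d\mu_0.
\]
The maximum is attained at $\mu_\tau$, so $0\le\Lambda(\tau)\le\tau t_\tau$.

\begin{lemma}\label{lem:dual}
\leavevmode
\begin{enumerate}
\item[(i)] The function $t_\tau$ is nondecreasing, it is continuous for $\tau>0$, and $\Lambda(\tau)=\int_0^\tau t_u\,du$.
\item[(ii)] For $t\ge0$ we have $\gamma(t)\ge\beta(\tau t-\Lambda(\tau))$, with equality if $t=t_\tau$.
\item[(iii)] We have $\Lambda(\tau)=\mathcal D(v)\le\mathcal D(f)$ for every Lipschitz function $f\ge\tau\one_U$ on $\C$ that is constant outside a compact set.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Lambda$ is convex and Lipschitz, and $t_\tau$ is a subgradient at $\tau$. This gives (i), apart from continuity. Let $\tau_j\to\tau>0$. Pass to a subsequence along which $t_{\tau_j}\to t$ and $\mu_{\tau_j}\to\mu$ weakly on $K$. Since $U$ is closed, $t\le\mu(U)-\mu_0(U)$. Lower semicontinuity of $I_\beta$ gives
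\[
\Lambda(\tau)\le\tau t-I_\beta(\mu)/\beta\le\tau\big(\mu(U)-\mu_0(U)\big)-I_\beta(\mu)/\beta\le\Lambda(\tau).
\]
By uniqueness $\mu=\mu_\tau$, and so $t=t_\tau$.

The inequality in (ii) follows from the definition of $\Lambda$. The equality follows from $\gamma(t_\tau)\le I_\beta(\mu_\tau)$.

For (iii), the logarithmic energy of the neutral measure $\mu_\tau-\mu_0$ is
\[
\mathcal E=\frac1{2\pi}\int|\nabla v|^2dA=\int v\,d(\mu_\tau-\mu_0).
\]
Expanding $I_\beta$ around $\mu_0$ gives $I_\beta(\mu_\tau)/\beta=\mathcal E/2+\int(Q-\Phi_0)\,d\mu_\tau$. On $S_\tau$ we have $Q-\Phi_0=\tau\one_U-v$. Substituting this gives $\Lambda(\tau)=\mathcal D(v)$. We also have $I_\beta(\mu_\tau)/\beta\ge\mathcal E/2$, and
\[
\tau t_\tau-\int(f-\tau\one_U)\,d\mu_0\le\int f\,d(\mu_\tau-\mu_0)=\frac1{2\pi}\int\nabla f\cdot\nabla v\,dA\le\frac{\mathcal E}2+\frac1{4\pi}\int|\nabla f|^2dA.
\]
Hence $\Lambda(\tau)\le\mathcal D(f)$.
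\end{proof}

\section{Proofs of Theorems \ref{thm:fractal} and \ref{thm:general}}\label{sec:main}

In this section we take Proposition \ref{prop} for granted, with the constant $a$ of \eqref{eq:moat}. Put $\tau_*=(r_*\varrho)^d$ and
\[
\Lambda_n(\tau)=\log\E\exp\big(\beta n\tau(\X(U)-n\mu_0(U))\big).
\]
Let $\sigma_1=C_1$ when $\LL(\sigma)=\log\sigma$, and $\sigma_1=C_1\log R$ otherwise, where $C_1$ is a large constant. We need two lemmas, which are proved after the theorems.

\begin{lemma}\label{lem:excess}
For $0<\tau=\ell^d\le\tau_*$ we have $t_\tau\asymp T(\ell)$.
\end{lemma}

\begin{lemma}\label{lem:moments}
If $R\ge3$ and $\sigma_1/n\le\tau\le\tau_*$, then
\begin{align}
\E_\tau|\X(U)-n\mu_\tau(U)|&\le C\,nt_\tau\,\frac{\LL(n\tau)}{n\tau},\label{eq:L1}\\
|\Lambda_n(\tau)-\beta n^2\Lambda(\tau)|&\le C\,nt_\tau\,\LL(n\tau)^2.\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
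Lemma \ref{lem:dual}(ii) and $0\le\Lambda(\tau)\le\tau t_\tau$ give
\[
\gamma(t_\tau)\le\beta\tau t_\tau\le\gamma(2t_\tau).
\]
Together with Lemma \ref{lem:excess}, this proves (i).

For (ii), take $c$ small and $C$ large. Then $T(\ell)<T(r_*\varrho)$, so $\ell<r_*\varrho$. In particular $R^d\ge\sigma$ is large. By Lemma \ref{lem:excess}, $t_{\ell^d}<t/2$ and $2t<t_{\tau_*}$. So every number in $[t/2,2t]$ equals $t_\tau$ for some $\tau\in[\ell^d,\tau_*]$. For such $\tau$ we have $n\tau\ge\sigma\ge\sigma_1$. The function $\LL(s)^2/s$ decreases for $s\ge e^2$, and $nt\ge c\sigma$ by Lemma \ref{lem:tube}. Hence, if the constant in $\eps$ is large enough, Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:small}
\E_\tau|\X(U)-n\mu_\tau(U)|\le\frac{\eps nt}{16},\qquad
|\Lambda_n(\tau)-\beta n^2\Lambda(\tau)|+\log2\le\frac{\beta n^2\tau\eps t}4.
\end{equation}

\emph{Upper bound on $\Pi$.} Choose $\tau$ with $t_\tau=(1-\eps)t$. By Markov's inequality, \eqref{eq:small} and Lemma \ref{lem:dual}(ii),
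\[
\log\Pi(nt)\le\Lambda_n(\tau)-\beta n^2\tau t\le\beta n^2(\Lambda(\tau)-\tau t_\tau)=-n^2\gamma((1-\eps)t).
\]

\emph{Lower bound on $\Pi$.} Choose $\tau$ with $t_\tau=(1+\eps/2)t$. By \eqref{eq:small}, the event $|\X(U)-n\mu_\tau(U)|\le\eps nt/8$ has $\P_\tau$-probability at least $1/2$. On this event,
\[
nt\le\X(U)-n\mu_0(U)\le(1+5\eps/8)nt.
\]
Undoing the tilt gives
\begin{align*}
\log\Pi(nt)&\ge\Lambda_n(\tau)-\beta n^2\tau(1+5\eps/8)t-\log2\\
&\ge\beta n^2\big(\Lambda(\tau)-\tau(1+\eps)t\big)\ge-n^2\gamma((1+\eps)t).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fractal}]
Put $p=1+d/(d-D)$. Apply Theorem \ref{thm:general}(i) with $\ell=\varrho r$, and use Lemma \ref{lem:tube} and the monotonicity of $\gamma$. Uniformly in $\varrho$ and $x_0$, as $u\to0$, we obtain
\begin{equation}\label{eq:power}
\gamma(\varrho^du)=\varrho^{2d}u^{p+o(1)}\ \text{ in case (i)},\qquad
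\gamma(\varrho^du)\asymp\varrho^{2d}u^p\ \text{ in case (ii)}.
\end{equation}
An excess $k$ corresponds to $t=k/n$ and $u=k/R^d$, and
\[
n^2\varrho^{2d}u^p=k(k/R^D)^{d/(d-D)}.
\]

In case (i), take $\ell=\varrho R^{\delta-1}$ with a small fixed $\delta>0$. Then $\sigma=R^{d\delta}$, so $\eps\to0$. Also $nT(\ell)=R^{D+\delta(d-D)+o(1)}=o(R^\alpha)$. Theorem \ref{thm:general}(ii) and \eqref{eq:power} give the claim.

In case (ii) we have $\LL(\sigma)=\log\sigma$ and $nT(\ell)\asymp R^D\sigma^{(d-D)/d}$. So we may take $\sigma=c(k/R^D)^{d/(d-D)}\to\infty$, and again $\eps\to0$. By convexity and \eqref{eq:power},
\[
\gamma((1+\eps)t)-\gamma((1-\eps)t)\le4\eps\gamma(2t)\le C\eps\gamma(t).
\]
Theorem \ref{thm:general}(ii) now gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:excess}}
Take $\chi$ from Lemma \ref{lem:cutoff}. The measure $\mu_\tau$ does not charge the moat, so \eqref{eq:v} and \eqref{eq:count} give
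\[
t_\tau=\int\chi\,d(\mu_\tau-\mu_0)+\int_{\F\setminus U}\chi\,d\mu_0\le\frac\tau{2\pi}\sum_i\int|g_i|\,dA+Cm(U_\ell\setminus U)\le CT(\ell).
\]
For the lower bound we use
\begin{equation}\label{eq:lower}
\tau t_\tau\ge\Lambda(\tau)=\frac1{4\pi}\int|\nabla v|^2dA+\int_{\F\setminus U}v\,d\mu_0.
\end{equation}

\emph{Case $\F=\C$.} By \eqref{eq:moat} and Lemma \ref{lem:tube}, the last integral is at least $\frac12\tau\rho_0T(a\ell)\ge c\tau T(\ell)$.

\emph{Case $\F=\R$.} The function $v$ is bounded, continuous, and harmonic off $\R$. Douglas's formula therefore gives
\[
\int|\nabla v|^2dA=c\iint_{\R^2}\frac{(v(x)-v(y))^2}{(x-y)^2}\,dx\,dy.
\]
Let $x\in U_{r_0\varrho}\setminus U$. By thickness at a nearest point of $U$, we have $v=\tau$ on a set of length at least $\theta d_U(x)$ within distance $2d_U(x)$ of $x$. Since $\tau=\ell$, \eqref{eq:lower} gives
\[
\tau t_\tau\ge c\int_{U_{r_0\varrho}\setminus U}\Big(\frac{(\tau-v)^2}{d_U}+v\Big)dm\ge c\tau\int_{U_{r_0\varrho}\setminus U}\frac\ell{\ell+d_U}\,dm.
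\]
The last integral is at least $c\ell$, and it differs from $T(\ell)$ by at most $C\ell$. So it is at least $cT(\ell)$.\qed

\subsection{Proof of Lemma \ref{lem:moments}}
Let $\ell\le r_*\varrho$ with $\sigma=n\ell^d\ge2$, and let $\tau$ be either $0$ or $\ell^d$. Take $\chi$ from Lemma \ref{lem:cutoff}. Apply Proposition \ref{prop}(i) with centre $y_i$ and radius $r_i$, and call the corresponding quantities $M_i$ and $H_i$. Since $\Delta h=2\pi(\sum_j\delta_{\lambda_j}-n\mu_\tau)$ and $\int g_i\,dA=0$,
\[
\sum_j\chi(\lambda_j)-n\int\chi\,d\mu_\tau=\frac1{2\pi}\sum_i\int(h-M_i)g_i\,dA.
\]
Therefore
\begin{equation}\label{eq:fluct}
\E_\tau\Big|\sum_j\chi(\lambda_j)-n\int\chi\,d\mu_\tau\Big|\le C\sum_iH_i\le C\,nT(\ell)\frac{\LL(\sigma)}\sigma.
\end{equation}
The last inequality is immediate from \eqref{eq:count} if $\LL=\log R$, because $H_i\le d\log R$. It is also immediate for thick planar sets, because $H_i=\log\sigma$. In the remaining case, $\F=\R$ and $T(r)\asymp\varrho^Dr^{1-D}$ with $D>0$. Then $H_i=\log\sigma+\log(r_i/\ell)$, and \eqref{eq:count} gives
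\[
\sum_i\log\frac{r_i}\ell\le C\int_\ell^\varrho\frac{T(r)}{r^2}\,dr\le C\frac{T(\ell)}\ell.
\]

Now let $\tau=\ell^d$ and $\sigma\ge\sigma_1$. Then $\int\chi\,d\mu_\tau=\mu_\tau(U)$, and
\[
0\le\sum_j\chi(\lambda_j)-\X(U)\le\X(U_{a\ell}\setminus U).
\]
Split $U_{a\ell}\setminus U$ into disjoint pieces, each inside a disc of radius $\ell$ centred on $\partial U$. By Proposition \ref{prop}(ii) and the choice of $\sigma_1$,
\[
\E_\tau\X(U_{a\ell}\setminus U)\le2nT(\ell)\,e^{C\LL(\sigma)-\beta\sigma/2}\le CnT(\ell)/\sigma.
\]
With \eqref{eq:fluct} and Lemma \ref{lem:excess}, this proves \eqref{eq:L1}.

To prove \eqref{eq:mgf}, put $b(u)=\E_u\X(U)-n\mu_u(U)$ and $u_1=\sigma_1/n$. Then
\[
\Lambda_n(\tau)-\beta n^2\Lambda(\tau)=\beta n\int_0^\tau b(u)\,du.
\]
By \eqref{eq:L1}, the range $[u_1,\tau]$ contributes at most $Cnt_\tau\LL(n\tau)\log(n\tau)$ in absolute value. This is at most $Cnt_\tau\LL(n\tau)^2$.

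Both $\E_u\X(U)$ and $\mu_u(U)$ are nondecreasing in $u$. So for $u\le u_1$,
\[
|b(u)|\le|b(0)|+|b(u_1)|+nt_{u_1}\le|b(0)|+Cnt_\tau.
\]
Finally, use \eqref{eq:fluct} with no tilt and with $\ell_0=(2/n)^{1/d}$. Together with the first bound in Proposition \ref{prop}(ii) and $\mu_0\le Cm$, it gives
\[
|b(0)|\le CnT(\ell_0)\LL(2)\le Cnt_\tau\LL(n\tau).
\]
Since $nu_1\le C\LL(n\tau)$, the range $[0,u_1]$ also contributes at most $Cnt_\tau\LL(n\tau)^2$.\qed

\section{Proof of Theorem \ref{thm:perimeter}}\label{sec:per}

For a set $U$ of finite perimeter write $\varpi=|D\one_U|=\mathcal H^1|_{\partial^*U}$. We use the lower semicontinuity of total variation, the Poincar\'e inequality in $BV$, and the following theorem of De Giorgi.

\begin{result}[{\cite[Theorem 3.59]{AFP}}]\label{res:DG}
Let $U\subset\C$ have finite perimeter and let $x\in\partial^*U$. As $r\to0$, the sets $(U-x)/r$ converge in $L^1_{\rm loc}$ to a half-plane, and $\varpi(B(x,r))/2r\to1$.
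\end{result}

\begin{lemma}\label{lem:content}
If $U$ is thick and has finite perimeter, then $\nu_r=r^{-1}m|_{U_r\setminus U}$ converges weakly to $\varpi$ as $r\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:perimeter}]
We first show that
\begin{equation}\label{eq:MM}
\lim_{\tau\downarrow0}\tau^{-3/2}\Lambda(\tau)=\frac{2\mathcal P}{3\sqrt\pi}.
\end{equation}
Let $G$ be a small open neighbourhood of $\partial U$. On $G$ we have $\Phi_0=Q$. So $\mu_0$ has the continuous density $\rho\ge\rho_0$ there.

\emph{Lower bound.} Put $u_\tau=(v/\tau)^{3/2}$. On $G\cap U$ we have $u_\tau=1$, so $\nabla u_\tau=0$ a.e.\ on this set. On $G\setminus U$,
\[
\frac{|\nabla v|^2}{4\pi}+\rho v\ge\sqrt{\frac{\rho v}\pi}\,|\nabla v|=\frac{2\tau^{3/2}}{3\sqrt\pi}\sqrt\rho\,|\nabla u_\tau|.
\]
By \eqref{eq:lower}, $\int_{G\setminus U}u_\tau\,dm\le Ct_\tau\to0$, so $u_\tau\to\one_U$ in $L^1(G)$. Lower semicontinuity of the total variation with weight $\sqrt\rho$ gives the lower bound in \eqref{eq:MM}. This includes the case $\mathcal P=\infty$.

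\emph{Upper bound.} Let $\mathcal P<\infty$. Take a smooth function $q$ on $\C$ that is bounded below by a positive constant, and put
\[
f=\tau\big(1-q\,d_U/\sqrt\tau\big)_+^2.
\]
Lemma \ref{lem:content} gives $s\,\nu_{s\sqrt\tau}\to s\,\varpi$ for each $s>0$. So the image of $\tau^{-1/2}m|_{\C\setminus U}$ under $x\mapsto(x,d_U(x)/\sqrt\tau)$ converges vaguely to $\varpi\otimes ds$ on $\C\times[0,\infty)$. Since $|\nabla d_U|=1$ a.e.\ off $U$,
\[
\tau^{-3/2}\mathcal D(f)\longrightarrow\int\!\!\int_0^\infty\Big(\frac{q^2}\pi+\rho\Big)(1-qs)_+^2\,ds\,d\varpi=\int\Big(\frac q{3\pi}+\frac\rho{3q}\Big)d\varpi.
\]
Apply Lemma \ref{lem:dual}(iii), and let $q$ tend to $\sqrt{\pi\rho}$ uniformly on $\partial U$. This proves \eqref{eq:MM}.

Every small $t>0$ equals $t_\tau$ for some small $\tau$, and $\gamma(t_\tau)=\beta(\tau t_\tau-\Lambda(\tau))$. If $\mathcal P=\infty$, then $t_\tau/\sqrt\tau\ge\tau^{-3/2}\Lambda(\tau)\to\infty$. Hence $\gamma(t_\tau)\le\beta\tau t_\tau=o(t_\tau^3)$.

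Let $\mathcal P<\infty$. Since $U$ and its complement have positive area, $\mathcal P>0$. By convexity, \eqref{eq:MM} may be differentiated, and $t_\tau\sim\mathcal P\sqrt{\tau/\pi}$. Hence
\[
\gamma(t_\tau)\sim\frac{\beta\tau t_\tau}3\sim\frac{\pi\beta}{3\mathcal P^2}\,t_\tau^3.
\]
By Lemma \ref{lem:content}, $U$ has exact exterior dimension $1$. So the last assertion follows from Theorem \ref{thm:fractal}(ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:content}]
The measure $\nu_r$ has density $|\nabla(1-d_U/r)_+|$. Lower semicontinuity gives $\liminf\nu_r(O)\ge\varpi(O)$ for every open set $O$. It remains to prove that $\limsup\nu_r(\C)\le\varpi(\C)$.

Fix $N\ge1$, and write $B_y=B(y,Nr)$ and $B_y'=B(y,(N+2)r)$. If $B_y$ meets $U_r$, thickness gives $m(B_y'\cap U)\ge\theta r^2$. The Poincar\'e inequality then gives $m(B_y'\setminus U)\le C_Nr\varpi(B_y')$. So for all $y$,
\begin{equation}\label{eq:crude}
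\nu_r(B_y)\le C_N\varpi(B_y').
\end{equation}

Next let $x\in\partial^*U$, and let $\mathbb H$ be the half-plane of Result \ref{res:DG}. On bounded sets, $(U-x)/r$ lies in an $o(1)$-neighbourhood of $\mathbb H$, since otherwise thickness would contradict the $L^1_{\rm loc}$ convergence. For every $w\in\C$, orthogonal projection onto $\partial\mathbb H$ gives
\[
m\big((\mathbb H_1\setminus\mathbb H)\cap B(w,N)\big)\le\mathcal H^1\big(\partial\mathbb H\cap B(w,N+1)\big).
\]
Lower semicontinuity of the perimeter, applied along sequences for which $(y-x)/r$ converges, now shows that
\begin{equation}\label{eq:fine}
\nu_r(B_y)\le\varpi(B_y')+o(r)\qquad\text{uniformly for }|y-x|<(N+2)r.
\end{equation}

Given $\delta>0$, Egorov's theorem provides a set $E\subset\partial^*U$ with $\varpi(\C\setminus E)\le\delta$ on which \eqref{eq:fine} and the density limit in Result \ref{res:DG} are uniform in $x$. By the latter, an $r$-separated subset of $E$ has $O(1/r)$ points. Hence $m(E_{(N+2)r})=O(r)$. Integrate \eqref{eq:fine} over $y\in E_{(N+2)r}$. Integrate \eqref{eq:crude} over the remaining $y$, for which $B_y'$ misses $E$. This gives
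\[
\pi N^2r^2\nu_r(\C)\le\pi(N+2)^2r^2\big(\varpi(\C)+C_N\delta\big)+o(r^2).
\]
Let $r\to0$, then $\delta\to0$, and then $N\to\infty$.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{sec:prop}

The proof is the same on the line and in the plane. Fix $y,r,\tau$ as in the proposition, and put
\[
\sigma=nr^d,\qquad\xi=n^{-1/d}\sigma^{-1/\eta}.
\]
Then $\xi\le r/2$, and both $\sigma$ and $r/\xi$ are at most $e^{CH}$. Since $H\ge\frac12\log2$, constant factors can be absorbed into $e^{CH}$. On a disc of radius $\xi$, the weight $\omega$ varies by a bounded factor.

We have $n\xi^d\le1$. We also have $n\tau\min(1,\xi/\ell)^\eta\le1$: if $n\tau\ge1$, then $\xi/\ell\le\sigma^{-1/\eta}$ and $n\tau\le\sigma$. So Lemma \ref{lem:majorant} gives
\begin{equation}\label{eq:local}
n\Phi_\tau\le nL_x+C\quad\text{on }\overline{B(x,\xi)},\qquad\text{for every }x\in\F.
\end{equation}
Write $L_x=\Re\tilde L_x$, where $\tilde L_x$ is a complex affine function.

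Put $P(z)=\prod_j(z-\lambda_j)$ and $P_j(z)=P(z)/(z-\lambda_j)$. The points are almost surely distinct. Adding a constant to $h$ does not affect the proposition, so from now on $h=\log|P|-n\Phi_\tau$. This function is bounded above, and it has a finite limit at infinity. With $k=1+3/\beta$, define
\begin{align*}
M&=\sup_\C\,(h-k\log\omega),\\
Y_j&=M+k\log\omega(\lambda_j)-\log\big(\xi|P_j(\lambda_j)|e^{-nQ_\tau(\lambda_j)}\big),\\
Y&=\max_j\,\big(Y_j-2k\log\omega(\lambda_j)\big)_+.
\end{align*}
We use two deterministic lemmas. The first is a localized Bernstein--Markov inequality. The second says that $Y$ controls the oscillation of $h$ near $y$.

\begin{lemma}\label{lem:BM}
For every polynomial $q$ of degree at most $n$,
\[
\sup_\C|q|^\beta e^{-\beta n\Phi_\tau}\omega^{-3}\le e^{CH}r^{-d}\int_\F|q|^\beta e^{-\beta nQ_\tau}\omega^{-3}\,dm.
\]
\end{lemma}

\begin{lemma}\label{lem:osc}
For every configuration of distinct points, $Y_j\ge-C$ for all $j$. If $\lambda_j\in U_{a\ell}\setminus U$, then $Y_j\ge n\tau/2-C$. Moreover,
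\[
\int_\C|h-M|\,\omega^{-3}\,dA\le Cr^2(1+Y).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}]
We have $|z-\lambda_j|\le r\,\omega(z)\,\omega(\lambda_j)$ and $\beta k=\beta+3$. Therefore
\[
e^{\beta M}\le\big(r\omega(\lambda_j)\big)^\beta\sup_\C|P_j|^\beta e^{-\beta n\Phi_\tau}\omega^{-3}.
\]
Lemma \ref{lem:BM}, applied to $P_j$, gives
\begin{equation}\label{eq:ratio}
e^{\beta Y_j}\omega(\lambda_j)^{-2\beta-3}\le e^{CH}r^{-d}\int_\F\frac{|P_j(x)|^\beta e^{-\beta nQ_\tau(x)}}{|P_j(\lambda_j)|^\beta e^{-\beta nQ_\tau(\lambda_j)}}\,\omega(x)^{-3}\,dm(x).
\end{equation}
The fraction is the factor by which the density of $\P_\tau$ changes when $\lambda_j$ is replaced by $x$. Multiply \eqref{eq:ratio} by $f(\lambda_j)$, where $f\ge0$, and take expectations. By Tonelli's theorem, $x$ takes the place of the $j$th particle and $\lambda_j$ becomes a free variable. Summing over $j$ gives
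\begin{equation}\label{eq:swap}
\E_\tau\sum_je^{\beta Y_j}\omega(\lambda_j)^{-2\beta-3}f(\lambda_j)\le e^{CH}r^{-d}N\int f\,dm,
\end{equation}
where $N=\E_\tau\sum_j\omega(\lambda_j)^{-3}\le n$.

Take $f=\omega^{-3}$. Since $\int f\,dm\le Cr^d$ and $2\beta k=2\beta+6$, we get $\E_\tau e^{\beta Y}\le1+e^{CH}N$. By Jensen's inequality,
\begin{equation}\label{eq:Y}
\E_\tau Y\le CH+C\log(1+N).
\end{equation}

Conversely, $Y$ controls $N$. We have $\Delta(h-nv)=2\pi(\sum_j\delta_{\lambda_j}-n\mu_0)$, and $h-nv$ is bounded and harmonic near infinity. Green's formula gives
\[
\sum_j\omega(\lambda_j)^{-3}=n\int\omega^{-3}d\mu_0+\frac1{2\pi}\int(h-M-nv)\,\Delta(\omega^{-3})\,dA.
\]
Here $\mu_0\le Cm$, $0\le nv\le\sigma$ and $|\Delta(\omega^{-3})|\le Cr^{-2}\omega^{-3}$. By Lemma \ref{lem:osc}, the right side is at most $C(\sigma+Y)$. So \eqref{eq:Y} gives
\[
N\le C\sigma+CH+C\log(1+N).
\]
As $N$ is finite, it follows that $N\le C(\sigma+H)\le e^{CH}$.

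Now \eqref{eq:Y} gives $\E_\tau Y\le CH$, and Lemma \ref{lem:osc} proves (i). For (ii), take $f=\one_E$ in \eqref{eq:swap}, and use $r^{-d}\le n$ and the two lower bounds on $Y_j$.
\end{proof}

\subsection{Proofs of the auxiliary lemmas}
Both proofs use the following barrier.

\begin{lemma}\label{lem:barrier}
If $r_*$ is small enough, then for $s\in\{3/\beta,\,4k\}$ there is a continuous function $b_s$ on $\C$ with
\[
\Delta b_s\le2\pi n\mu_\tau\qquad\text{and}\qquad|b_s-s\log\omega|\le C.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the restriction of $\rho_0m$ to $B(y,C_sr)$, where the constant $C_s$ is chosen so that $\nu$ has mass $sr^d$. If $C_sr_*\le4r_0$, then $\nu\le\mu_0$. Put
\[
b_s=-r^{-d}(p_\nu+v)-s\log r.
\]
By \eqref{eq:v} and $r^{-d}\le n$,
\[
\Delta b_s=2\pi r^{-d}(\nu-\mu_0+\mu_\tau)\le2\pi n\mu_\tau.
\]
By scaling, $-r^{-d}p_\nu-s\log r=s\log\omega+O(1)$. Finally, $0\le r^{-d}v\le1$.
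\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:BM}]
Let $q\not\equiv0$. The function $\log|q|-n\Phi_\tau-b_{3/\beta}$ is upper semicontinuous, is subharmonic off $S_\tau$, and tends to $-\infty$ at infinity. So it attains its maximum at some $x\in S_\tau$. Put $F=q\,e^{-n\tilde L_x}$. Since $\Phi_\tau(x)=L_x(x)$, the supremum in the lemma is at most $C|F(x)|^\beta\omega(x)^{-3}$.

By \eqref{eq:local} and the choice of $x$, we have $|F|\le C|F(x)|$ on $B(x,\xi)$. Cauchy's estimate gives $|F|\ge|F(x)|/2$ on $B(x,c\xi)$. Let $E=U\cap B(x,c\xi)$ if $x\in U$ and $\tau>0$, and let $E=\F\cap B(x,c\xi)$ otherwise. Assumption \ref{ass:U} and the definition of $H$ give $m(E)\ge e^{-CH}r^d$. Since $x\in K$, we have $Q_\tau\le L_x+C\xi^2$ on $E$. Hence
\[
|q|e^{-nQ_\tau}\ge c|F(x)|\qquad\text{on }E.
\]
Integration over $E$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
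Consider the entire function
\[
F_j=\xi\,P_j\,e^{-n\tilde L_{\lambda_j}}\,e^{-M}\omega(\lambda_j)^{-k},
\]
for which $|F_j(\lambda_j)|=e^{-Y_j}$. On the circle $|z-\lambda_j|=\xi$ we have $\xi|P_j|=|P|$. There \eqref{eq:local} and the definition of $M$ give
\[
|F_j|\le Ce^{h-M}\omega(\lambda_j)^{-k}\le C_0,
\]
for a constant $C_0$. By the maximum principle, $|F_j|\le C_0$ in the whole disc. In particular $Y_j\ge-\log C_0$.

Suppose that $\lambda_j\in U_{a\ell}\setminus U$ and $\xi\le a\ell$. By \eqref{eq:moat} and Lemma \ref{lem:affine}, on the same circle we have
\[
n\Phi_\tau=n\Phi_0-nv\le nL_{\lambda_j}+C-n\tau/2.
\]
The same argument then gives $Y_j\ge n\tau/2-C$. If instead $\xi>a\ell$, then $n\tau\le a^{-d}$, and this bound follows from the previous one.

Put $\xi_j=\xi e^{-Y_j}/(4C_0)\le\xi/4$, and let $B_j$ be the closed disc with centre $\lambda_j$ and radius $\xi_j$. By the Schwarz lemma, $|F_j|\ge e^{-Y_j}/2$ on $B_j$. Thus $B_j$ contains no other particle, and the discs $B(\lambda_j,\xi_j/2)$ are pairwise disjoint. On $B_j$, \eqref{eq:local} gives
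\[
h(z)\ge M+\log|F_j(z)|+\log\frac{|z-\lambda_j|}\xi-C\ge M-2Y_j+\log\frac{|z-\lambda_j|}{\xi_j}-C.
\]
Since $2Y_j\le2Y+4k\log\omega(\lambda_j)$, it follows that
\[
h+b_{4k}\ge M-2Y-C+\log\frac{|z-\lambda_j|}{\xi_j}\qquad\text{on }B_j.
\]
Outside $\bigcup_jB_j$, the function $h+b_{4k}$ is superharmonic by Lemma \ref{lem:barrier}. It tends to $+\infty$ at infinity, and it is at least $M-2Y-C$ on each circle $\partial B_j$. The minimum principle extends this bound to the whole exterior region. So on all of $\C$,
\[
-2Y-C-4k\log\omega-\sum_j\log_+\frac{\xi_j}{|z-\lambda_j|}\le h-M\le k\log\omega.
\]
We have $\int(1+\log\omega)\,\omega^{-3}dA\le Cr^2$. Because the discs $B(\lambda_j,\xi_j/2)$ are disjoint,
\[
\sum_j\int\log_+\frac{\xi_j}{|z-\lambda_j|}\,\omega^{-3}dA\le C\sum_j\xi_j^2\,\omega(\lambda_j)^{-3}\le C\int\omega^{-3}dA\le Cr^2.
\]
This proves the lemma.
\end{proof}

\end{document}
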